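# An Approximation Scheme by Linear Programming for Norm-Bounded Logistic MDPs with Many Responses and Fixed Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming (ALP) for factored Markov decision processes (MDPs) works when a small basis can represent the optimal value function and the exponentially many constraints can be handled efficiently. For logistic MDPs, existing ALP methods take the basis as given, and their cost is exponential in the number of response variables.

We prove that both conditions hold for a class of logistic MDPs with any number of state, action and response variables. The class consists of small components that interact through the responses and through one small shared component. Each component reads a bounded number of responses, rewards are additive, and the weights of each response have normalized Euclidean norm at most $R$. The components may all differ, and their coupling may be strong. For a fixed discount factor $\gamma$, the normalized optimal value function is uniformly within $\varepsilon$ of a sum of functions of $\mathrm{poly}(1/\varepsilon)$ variables each, regardless of model size. The exponent of this polynomial grows as $(\log R)/(1-\gamma)$, which is optimal up to a constant factor.

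For fixed $\varepsilon$, an explicit ALP of polynomial size then gives the optimal value and an optimal policy up to additive error $\varepsilon$. The scheme extends to norm-bounded neural response models, to additional local interactions on lattices and bounded-degree planar graphs, and to normalized $p$-norms for every $p>1$. For $p=1$, approximating the value is NP-hard.

## 1 Introduction

A factored MDP describes an exponentially large decision problem with a small number of local tables. A standard way to solve one is approximate linear programming, which represents the value function as a sum of functions of a few variables each [18, 13, 8]. Its guarantees are relative to the best fit in this basis. That fit can be poor, because compact dynamics do not imply a compact value function [3].

Mladenov, Boutilier, Schuurmans, Meshi, Elidan and Lu [21] introduced *logistic MDPs* to model long-term interaction with users. In these models, a response variable such as a click depends on all state and action variables through a logistic regression, and in turn drives their evolution. They showed how to generate ALP constraints for one response, and bounded the error of doing so approximately. They left open how to handle many responses, since their method is exponential in this number, and whether the constraints can be compiled into a compact LP. A third question underlies both: when is the result close to the true optimum?

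In this work, we answer all three questions for models whose local components interact through responses with bounded weights. The bound is on the Euclidean norm of the weights times the norm of the feature vector, the quantity that also controls generalization in regularized logistic regression. It may be any constant. We assume nothing about the value function, mixing, or symmetry among the variables.

The main difficulty is the Bellman backup. It maximizes over exponentially many joint actions, and it averages over responses that may each affect one variable, all of them, or anything in between. We show that the value function sees the state only through a class of additive statistics of small Gaussian width. A minimax argument replaces the joint maximization by separate maximizations at each variable, and these increase the width by only a constant factor. Small width then implies that a few randomly chosen variables nearly determine the value of a state.

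Our contributions are as follows. Here $H=1/(1-\gamma)$, $D$ bounds the size of a component, $\kappa$ bounds the number of responses it reads, and values are scaled to $[0,1]$.

- We prove that functions of $d=(2/\varepsilon)^{O(H\log(2\kappa DR))}$ variables span a uniform $\varepsilon$-approximation of the optimal value function (Theorem 7). The bound is independent of the numbers of state, action and response variables.
- We construct an ALP that needs no constraint generation. For fixed $\varepsilon,\gamma,D,\kappa,R$, it has polynomial size and yields an $\varepsilon$-optimal policy (Section 4 and Theorem 8).
- We show that the exponent $H\log R$ in $d$ cannot be improved by more than a constant factor (Theorem 9).
- We extend the scheme to neural response models, spatial interactions and other norms, and show that an $\ell_1$ bound is not enough unless P = NP (Section 6).

These are results about approximability. The constants are far too large for direct use, and the running time is not polynomial in $H$ or $1/\varepsilon$.

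## 2 Background and Related Work

### 2.1 MDPs and Approximate Linear Programming

Consider a finite MDP with rewards in $[0,1]$. For a function $V$ on states, define the normalized backup
$$Q^V(x,a)=\mathbb E\,[(1-\gamma)r+\gamma V(x')\mid x,a].$$
The optimal value function satisfies $V^*=\max_aQ^*$, where $Q^*=Q^{V^*}$. Let $V_0=0$ and $V_{t+1}=\max_aQ^{V_t}$. All these functions take values in $[0,1]$, and $\|V_t-V^*\|_\infty\le\gamma^t$. We use two standard consequences of monotonicity and contraction:

- **(B1)** If $Q^V(x,a)\le V(x)+c$ for all $x,a$, then $V^*\le V+Hc$.
- **(B2)** If a stationary randomized policy satisfies $\mathbb E_aQ^*(x,a)\ge V^*(x)-c$ at every state, then its value is at least $V^*-Hc$.

ALP minimizes $V$ over the span of a basis, subject to the constraints in (B1).

### 2.2 Guarantees for Large MDPs

Polynomial-time guarantees for ALP typically assume that the basis fits $V^*$, together with a second condition such as bounded elimination width [13, 9] or a small set of core states [24]. Kveton and Hauskrecht [19] compress the constraints by partitioning them. Sampling planners [16, 7] need no basis, but they enumerate the actions, of which we have exponentially many.

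The closest positive results come from mean-field control. Gast and Gaujal [12] treat identical agents, and Motte and Pham [22] obtain rates for identical agents with common noise. Hu et al. [14] allow interactions described by a graphon. Jackson and Lacker [15] obtain bounds for heterogeneous diffusions with convex costs. In our setting, each component has its own transition table, noise is shared in an arbitrary pattern, some components may be individually important, and there is no convexity or limiting model.

With $\gamma=0$, our problem is close to dense constraint satisfaction, which has approximation schemes [4, 11]. We borrow low-rank approximation and correlation rounding [6, 23, 27, 20] from that literature. Measuring a function by the Gaussian width of its linearizations follows Eldan [10]. Our minimax step is related to Lagrangian decomposition of weakly coupled MDPs [1]. The new ingredient is Proposition 6, which carries a width bound through the Bellman operator.

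## 3 Logistic MDPs with Many Responses

### 3.1 Formal Model

There are components $i=0,1,\dots,n$. Component $i$ has a state variable $x_i$ and an action variable $a_i$, and the pair $y_i=(x_i,a_i)$ takes at most $D\ge2$ values. Every combination of actions is allowed. Component $0$ is *shared*: every table in the model may depend on $y_0$.

Given $y=(x,a)$, binary responses $\varphi_1,\dots,\varphi_m$ are drawn independently, with
$$\Pr(\varphi_j=1\mid y)=\sigma(f_j(y)),\qquad f_j(y)=b_j(y_0)+\sum_{i=1}^n u_{ji}(y_0,y_i),$$
where $\sigma(t)=1/(1+e^{-t})$. Component $i$ reads a set $\mathit{Par}_i$ of at most $\kappa\ge1$ responses. Given $y$ and $\varphi$, the components move independently according to arbitrary tables $P_i(x_i'\mid y_0,y_i,\varphi[\mathit{Par}_i])$. The reward is $\sum_ir_i(y_0,y_i,\varphi[\mathit{Par}_i])$, where $0\le r_i\le\bar r_i$ and $\sum_i\bar r_i\le1$. All parameters are rational.

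Let $\bar u_{ji}=\max|u_{ji}|$, and set $u_{j0}=0$. The model has *norm at most* $R\ge1$ if it comes with a positive probability vector $(\rho_1,\dots,\rho_n)$ such that
$$\sum_{i=1}^n\bar u_{ji}^2/\rho_i\le R^2\qquad\text{for every response }j.\tag{1}$$
We assume (1) throughout Sections 3–5, and make a few observations about it.

- For uniform $\rho$, it reads $\sqrt n\,\|\bar u_j\|_2\le R$. The factor $\sqrt n$ is the norm of a one-hot feature vector.
- With $m$ responses that each satisfy $\sum_i\bar u_{ji}\le R_0$, take $\rho_i\propto\sum_j\bar u_{ji}$. This gives $R\le\sqrt m\,R_0$, up to a small perturbation to make $\rho$ positive. For a single response, (1) is thus just a bound on the total weight.
- The biases are unrestricted, as is the number of components that read a given response.

Unlike the general network of [21], this model has no direct edges between components other than $0$. We add such edges in Section 6.2.

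We use the logistic link only through one inequality. With $c_{ij}=\mathbf 1[j\in\mathit{Par}_i]$, for all logit vectors $f,f'$,
$$\sum_{j\in\mathit{Par}_i}\big|\Pr(\varphi_j=1\mid f)-\Pr(\varphi_j=1\mid f')\big|\le\sum_jc_{ij}|f_j-f'_j|,\qquad\sum_jc_{ij}\le\kappa.\tag{2}$$

### 3.2 A Distribution over Components

A component matters if it earns reward or influences responses that matter. A response matters if it is read by components that matter. We resolve this circularity with a single distribution. For a nonnegative vector $\mu$ on components, put
$$\nu_j=\frac1\kappa\sum_i\mu_ic_{ij},\qquad \tau_i(\mu)=\Big(\sum_j\nu_j\bar u_{ji}^2\Big)^{1/2}.$$
Note that $\sum_j\nu_j\le\sum_i\mu_i$.

**Lemma 1.** *A positive probability vector $\mu$ can be computed in polynomial time such that $\mu_0\ge1/8$ and, for all $i$ and $j$,*
$$\bar r_i\le8\mu_i,\qquad\sum_j\nu_j\bar u_{ji}\le\tau_i(\mu)\le8R\mu_i,\qquad\sum_i\bar u_{ji}^2/\mu_i\le8R^2.$$

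*Proof.* Set $\rho_0=0$ and $\Phi(\mu)_i=\frac14\big(\rho_i+\bar r_i+\mathbf 1[i=0]+\tau_i(\mu)/R\big)$. If $\mu$ has mass at most one, then Cauchy–Schwarz and (1) give
$$\sum_i\tau_i\le\Big(\sum_{i\ge1}\tau_i^2/\rho_i\Big)^{1/2}\le R,$$
so $\Phi(\mu)$ has mass at most one.

The map $\Phi$ is monotone, and $\Phi(t\mu)\le\sqrt t\,\Phi(\mu)$ for $t\ge1$. Hence $\Phi(\mu)\le t\mu$ implies $\Phi(\Phi(\mu))\le\sqrt t\,\Phi(\mu)$. At the positive starting vector $\Phi(0)$, the factor $t$ is at most exponential in the input length. Logarithmically many iterations therefore give $\Phi(\mu)\le\frac32\mu$. Scaling $\mu$ up to mass one preserves this inequality, and a close rational approximation satisfies $\Phi(\mu)\le2\mu$. The claims follow from this, (1) and Cauchy–Schwarz. □

We fix this $\mu$ and its $\nu$, and write $\|f\|_\nu=\sum_j\nu_j|f_j|$.

## 4 Approximate Linear Programming with Many Responses

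The construction has two parameters, an order $d$ and a tolerance $\beta\in(0,1)$. We choose them in Section 5.4.

### 4.1 The Basis and Its Backprojection

A function of *order $q$* is one presented as
$$g(y)=\mathbb E_{I\sim\mu^q}\,g_I(y_0,y_I),$$
where $I$ is a tuple of $q$ independent indices and each $g_I$ is a table. Our value functions are
$$V_w(x)=\mathbb E_{I\sim\mu^d}\,w_I(x_I),\qquad0\le w_I\le1.$$
The table entries $w_I(x_I)$ are the LP variables. Up to scaling, this is the usual basis of indicators on at most $d$ variables, with box constraints on the weights.

The backup of $V_w$ depends on all variables through the logits. To make it local, draw a further tuple $J\sim\mu^s$ and estimate every logit by
$$f_j^J(y)=b_j(y_0)+\frac1s\sum_{p=1}^s u_{jJ_p}(y_0,y_{J_p})/\mu_{J_p}.$$
Let $\mathbb E^J$ denote expectation over one transition with these logits, each response probability being rounded to a rational within $1/s$. Define
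$$\widehat Q_w(y)=\mathbb E_{I\sim\mu^d,\;i\sim\mu,\;J\sim\mu^s}\;\mathbb E^J\big[(1-\gamma)\,r_i/\mu_i+\gamma\,w_I(x'_I)\big].$$
This function has order $q=d+1+s$. Its tables lie in $[0,8]$ and are affine in $w$. Each coefficient is a sum over at most $2^{\kappa d}$ response patterns.

**Lemma 2.** *If $s=\lceil(36d\kappa R/\beta)^2\rceil$, then $\|\widehat Q_w-Q^{V_w}\|_\infty\le\beta$.*

*Proof.* The estimate $f_j^J$ is unbiased, and its variance is at most $8R^2/s$ by Lemma 1. By (2), the response probabilities read by any one component have total expected error at most $\kappa(3R/\sqrt s+1/s)\le4\kappa R/\sqrt s$. The value term involves $d$ components and has range one. The reward term involves one component and has range eight. The error is thus at most $4(d+8)\kappa R/\sqrt s\le\beta$. □

We use this value of $s$ from now on.

### 4.2 Compiling the Constraints

A *pseudo-distribution of level $\ell$* assigns a distribution on $y_S$ to every set $S\ni0$ of at most $\ell+1$ components, with consistent marginals [25]. These objects form a polytope $\Theta$ of description size $(nD)^{O(\ell)}$, which contains the marginals of all true distributions. For $\theta\in\Theta$ and $g$ of order at most $\ell$, the expectation $\mathbb E_\theta g$ is defined table by table. We take
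$$\ell_0=\lceil4q^2\ln D/\beta^2\rceil,\qquad\ell=2\ell_0+q.$$

Our ALP for a state $x$ is
$$\min_{w\in\mathcal W}V_w(x),\qquad\mathcal W=\Big\{w:\ 0\le w\le1,\ \ \max_{\theta\in\Theta}\mathbb E_\theta[\widehat Q_w-V_w]\le12\beta\Big\}.\tag{3}$$
The inner maximum is an LP whose objective is affine in $w$. Replacing it by its dual turns (3) into a single LP with $(nD)^{O(\ell)}$ variables and constraints. These counts do not depend on the number of responses.

### 4.3 Selecting Actions

Acting greedily with respect to one solution of (3) is not enough for our purposes, since that solution may overestimate the values of other states. As in the local planning approach of [24], we instead solve a program at each state visited. Let $\Theta(x)\subseteq\Theta$ consist of the pseudo-distributions that fix the state variables to $x$. We solve
$$\max_{\theta\in\Theta(x)}\ \min_{w\in\mathcal W}\ \mathbb E_\theta\widehat Q_w,\tag{4}$$
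which is again an LP after dualizing the inner problem. We then round the solution $\theta$:

1. Choose $k$ uniformly from $\{\ell_0,\dots,2\ell_0-1\}$ and draw $I_1,\dots,I_k$ from $\mu$.
2. Sample $y_0,y_{I_1},\dots,y_{I_k}$ jointly from $\theta$. Call these components *pinned*.
3. Sample each other $y_i$ independently from its conditional marginal given the pinned values.

Let $\bar\theta$ be the resulting distribution. If $\theta\in\Theta(x)$, then $\bar\theta$ is supported on pairs $(x,a)$, and the policy plays $a$.

The next lemma is the correlation rounding argument of [6, 23, 27, 20], adapted to nonuniform $\mu$. It is important that the rounding does not depend on $g$.

**Lemma 3.** *For every $\theta\in\Theta$ and every $g$ of order $q$ with tables in an interval of length $c$, we have $|\mathbb E_\theta g-\mathbb E_{\bar\theta}g|\le c\beta$.*

*Proof.* Let $e_k$ be the entropy under $\theta$ of $y_{I_{k+1}}$ given $y_0,y_{I_1},\dots,y_{I_k}$, averaged over independent indices from $\mu$. The indices are exchangeable and conditioning reduces entropy, so $e_k$ is nonincreasing. It lies in $[0,\ln D]$.

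Given the pins, compare the joint law of the values at $q$ fresh indices with the product of their $q$ marginals. The expected KL divergence is
$$\sum_{p=0}^{q-1}(e_k-e_{k+p})\le q(e_k-e_{k+q}).$$
By telescoping, its average over $k$ is at most $q^2\ln D/\ell_0$. By Pinsker's and Jensen's inequalities, the expected total variation distance is at most $q\sqrt{\ln D/(2\ell_0)}\le\beta/2$.

The product law is the one produced by the rounding, unless an unpinned index occurs twice among the fresh ones. That event has probability at most
$$\frac{q^2}2\sum_i\mu_i^2(1-\mu_i)^k\le\frac{q^2}{2\ell_0}\le\frac\beta2.\qquad\square$$

## 5 Approximation Error

We now show that the basis contains a good approximation of $V^*$, and deduce guarantees for (3) and (4).

### 5.1 Tests and Their Width

Fix $\alpha\in(0,1)$ and $\delta\in(0,1/8)$. Component $i$ is *heavy* if $\mu_i>\delta$, and *light* otherwise. In particular, component $0$ is heavy.

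A *state test* is a family $h=(h_i)$ of real functions of the individual state variables, with $h_i=0$ for heavy $i$. We write $\langle h,x\rangle=\sum_i\mu_ih_i(x_i)$. *State-action tests* $g$ and the pairing $\langle g,y\rangle$ are defined in the same way. For a class $\mathcal F=-\mathcal F$ of state tests, put
$$\|x-\tilde x\|_{\mathcal F}=\sup_{h\in\mathcal F}\big(\langle h,x\rangle-\langle h,\tilde x\rangle\big),\qquad\Delta(x,\tilde x)=\sum_{i\text{ heavy}}\mu_i\mathbf 1[x_i\ne\tilde x_i].$$

The *width* of a class of either kind of test is
$$W(\mathcal F)=\sup\ \mathbb E_\xi\sup_{h\in\mathcal F}\sum_p\omega_p\,\xi_p\,h_{i_p}(v_p).$$
Here the $\xi_p$ are independent standard Gaussians. The outer supremum is over finite sequences of points $(i_p,v_p)$, with repetitions allowed, and weights with $\|\omega\|_2\le1$. Width is subadditive under Minkowski sums and scales linearly. It is unchanged by translation, negation and taking convex hulls.

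For a state-action test $g$, let $g^{\max}$ be the state test $g_i^{\max}(x_i)=\max_{a_i}g_i(x_i,a_i)$. The following facts come from standard Gaussian inequalities [26].

**Lemma 4.**

(a) *For independent random points $(i_p,v_p)$ and any fixed weights $\omega$,*
$$\mathbb E\sup_{h\in\mathcal F}\sum_p\omega_p\big(h_{i_p}(v_p)-\mathbb Eh_{i_p}(v_p)\big)\le3W(\mathcal F)\|\omega\|_2.$$

(b) *If all tests in $\mathcal F_1,\dots,\mathcal F_N$ are bounded by $B$ in absolute value, then $W(\bigcup_k\mathcal F_k)\le\max_kW(\mathcal F_k)+B\sqrt{2\ln N}$.*

(c) *$W(\{g^{\max}:g\in\mathcal G\})\le\sqrt D\,W(\mathcal G)$.*

*Proof.* For (a), symmetrization costs a factor of two, and replacing random signs by Gaussians costs $\sqrt{\pi/2}$.

For (b), the supremum over each $\mathcal F_k$ is a $B$-Lipschitz function of $\xi$. By Gaussian concentration, its deviation from its mean is subgaussian with variance proxy $B^2$. The expected maximum of $N$ such deviations is at most $B\sqrt{2\ln N}$.

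For (c), we use the Sudakov–Fernique inequality: if every increment of one centered Gaussian process has variance at most that of a second, its expected supremum is at most that of the second. For any two tests $g,g'$,
$$\Big|\max_ag_i(v,a)-\max_ag'_i(v,a)\Big|^2\le\sum_a|g_i(v,a)-g'_i(v,a)|^2.$$
We may therefore compare with the process $\sum_{p,a}\omega_p\xi_{p,a}g_{i_p}(v_p,a)$, whose weight vector has norm at most $\sqrt D$. □

### 5.2 Comparing Two States

We first replace the grid of logit bands used in [21] by a net whose size does not depend on $m$. The net is used only in the analysis.

**Lemma 5.** *There is a set $\mathcal Z$ of pairs $(y_0,z)$ with $z\in\mathbb R^m$ and $\ln|\mathcal Z|\le17(DR/\alpha)^3$, such that every $y$ has a pair $(y_0,z)\in\mathcal Z$ with $\|f(y)-z\|_\nu\le\alpha$.*

*Proof.* Fix $y_0$. Write $f(y)=b(y_0)+A\psi(y)$, where $\psi(y)_{i,v}=\sqrt{\rho_i}\,\mathbf 1[y_i=v]$ is a unit vector and $A_{j,(i,v)}=u_{ji}(y_0,v)/\sqrt{\rho_i}$. As a map into $L^2(\nu)$, $A$ has squared Hilbert–Schmidt norm at most $DR^2$, by (1). So at most $k=4DR^2/\alpha^2$ of its singular values exceed $\alpha/2$.

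Discarding the other singular values moves $f(y)$ by at most $\alpha/2$. The remaining image lies in a ball of radius $\sqrt DR$ and dimension at most $k$. That ball has an $(\alpha/2)$-net of size at most $(1+4\sqrt DR/\alpha)^k$. Take the union over $y_0$, and note that $\|\cdot\|_\nu$ is at most the $L^2(\nu)$ norm. □

Put $\Lambda=6(DR/\alpha)^{3/2}$, so that $\Lambda\ge\sqrt{2\ln(2|\mathcal Z|)}$, and put $K=300\sqrt D\,\kappa R$.

**Proposition 6.** *For each $t\ge0$ there is a compact, convex, symmetric class $\mathcal F_t$ of state tests, bounded by $K^t$ and of width at most $K^t\Lambda$, such that for all states $x,\tilde x$,*
$$V_t(x)-V_t(\tilde x)\le\|x-\tilde x\|_{\mathcal F_t}+K^t\big(\Delta(x,\tilde x)+\alpha+\Lambda\sqrt\delta\big).\tag{5}$$

*Proof.* Take $\mathcal F_0=\{0\}$. Suppose the claim holds for $t$, and write $\mathcal F=\mathcal F_t$ and $B=K^t$.

*Step 1: the new class.* Fix $(y_0,z)\in\mathcal Z$, and suppress $y_0$ in the tables. Let $\varphi$ be a response vector drawn with logits $z$. We define one state-action test and two classes of such tests by their values on light components:
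$$r^z_i(v)=\mathbb E_\varphi\,r_i(v,\varphi)/\mu_i,$$
$$\mathcal P=\Big\{g:\ g_i(v)=\mathbb E_\varphi\sum_{x_i'}P_i(x_i'\mid v,\varphi)\,h_i^\varphi(x_i'),\ \text{ with }h^\varphi\in\mathcal F\text{ for each }\varphi\Big\},$$
$$\mathcal U=\Big\{g:\ g_i(v)=\sum_j\nu_j\zeta_ju_{ji}(v)/\mu_i,\ \text{ with }\zeta\in[-1,1]^m\Big\}.$$
In $\mathcal P$, the test $h^\varphi$ may depend on the entire response vector. Both classes are compact, convex and symmetric. By Lemma 1 and the induction hypothesis, $r^z$, $\mathcal P$ and $\mathcal U$ are bounded by $8$, $B$ and $8R$, respectively.

The freedom in choosing $h^\varphi$ costs no width. Given points $(i_p,v_p)$, draw $\varphi$ and then successors $v'_p\sim P_{i_p}(\cdot\mid v_p,\varphi)$. For every $g\in\mathcal P$,
$$\sum_p\omega_p\xi_pg_{i_p}(v_p)\le\mathbb E_{\varphi,v'}\sup_{h\in\mathcal F}\sum_p\omega_p\xi_ph_{i_p}(v'_p).$$
The law of $(\varphi,v')$ depends on neither $g$ nor $\xi$, so $W(\mathcal P)\le W(\mathcal F)\le B\Lambda$. For $\mathcal U$, optimizing each $\zeta_j$ and applying Cauchy–Schwarz bounds the expected supremum by
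$$\sum_j\nu_j\Big(\sum_p\omega_p^2\,\bar u_{ji_p}^2/\mu_{i_p}^2\Big)^{1/2}\le\Big(\sum_p\omega_p^2\,\tau_{i_p}^2/\mu_{i_p}^2\Big)^{1/2}\le8R.$$

Now set
$$\mathcal G_{y_0,z}=(1-\gamma)r^z+\gamma\mathcal P+11\kappa B\,\mathcal U.$$
This compact convex class is bounded by $97\kappa RB$ and has width at most $89\kappa RB\Lambda$. Let $\mathcal F_{t+1}$ be the convex hull of all tests $\pm g^{\max}$ with $g\in\mathcal G_{y_0,z}$ and $(y_0,z)\in\mathcal Z$. It is bounded by $KB$. By Lemma 4(b) and (c),
$$W(\mathcal F_{t+1})\le(89\sqrt D+97)\kappa RB\Lambda\le KB\Lambda.$$

*Step 2: a coupling.* Fix $x,\tilde x$ and write $\Delta=\Delta(x,\tilde x)$. If $x_0\ne\tilde x_0$, then $KB\Delta\ge1$ and (5) is immediate at $t+1$. So assume $x_0=\tilde x_0$.

Let $a$ attain $V_{t+1}(x)$, put $y=(x,a)$, and choose $(y_0,z)$ for $y$ by Lemma 5. At $\tilde x$ we play a random action $\tilde a$. Heavy components copy $a_i$. Light components draw $\tilde a_i\sim\pi_i$ independently, from distributions chosen in Step 4. Put $\tilde y=(\tilde x,\tilde a)$, and note that $\tilde y_0=y_0$.

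Using one common uniform variable per response, draw three response vectors $\varphi^y,\tilde\varphi,\varphi$ with logits $f(y),f(\tilde y),z$. Using one common uniform variable per component, draw four successor states:

- $X$ from $(y,\varphi^y)$ and $\tilde X$ from $(\tilde y,\tilde\varphi)$, which are the true successors;
- $Z$ from $(y,\varphi)$ and $\tilde Z$ from $(\tilde y,\varphi)$.

All the uniform variables are independent of each other and of $\tilde a$. Let
$$M=\sum_i\mu_i\Big(\mathbf 1\big[\varphi^y\ne\varphi\text{ on }\mathit{Par}_i\big]+\mathbf 1\big[\tilde\varphi\ne\varphi\text{ on }\mathit{Par}_i\big]\Big).$$
By (2) and the triangle inequality,
$$\mathbb EM\le\kappa\big(2\alpha+\mathbb E\|f(y)-f(\tilde y)\|_\nu\big).\tag{6}$$
Components with equal inputs have equal rewards and successors. Hence
$$r(y,\varphi^y)-r(\tilde y,\tilde\varphi)\le\sum_{i\text{ light}}\big(r_i(y_i,\varphi)-r_i(\tilde y_i,\varphi)\big)+8M+8\Delta,$$
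$$\|X-\tilde X\|_{\mathcal F}\le\|Z-\tilde Z\|_{\mathcal F}+2BM,\qquad\Delta(X,\tilde X)\le\Delta+M.$$
Define $L_\pi(g)=\langle g,y\rangle-\mathbb E\langle g,\tilde y\rangle$. Since $V_{t+1}(\tilde x)\ge\mathbb E\,Q^{V_t}(\tilde y)$, the induction hypothesis applied to $X,\tilde X$ gives
$$V_{t+1}(x)-V_{t+1}(\tilde x)\le(1-\gamma)L_\pi(r^z)+\gamma\,\mathbb E\|Z-\tilde Z\|_{\mathcal F}+B\big(11\,\mathbb EM+9\Delta+\alpha+\Lambda\sqrt\delta\big).\tag{7}$$

*Step 3: removing the independent noise.* Given $\varphi$, the coordinates of $Z$ are independent, and so are those of $\tilde Z$. The light weights $\mu_i$ have Euclidean norm at most $\sqrt\delta$. Applying Lemma 4(a) to each of $Z$ and $\tilde Z$,
$$\begin{aligned}\mathbb E\|Z-\tilde Z\|_{\mathcal F}&\le\mathbb E_\varphi\sup_{h\in\mathcal F}\mathbb E\big[\langle h,Z\rangle-\langle h,\tilde Z\rangle\mid\varphi\big]+6B\Lambda\sqrt\delta\\&=\sup_{g\in\mathcal P}L_\pi(g)+6B\Lambda\sqrt\delta.\end{aligned}\tag{8}$$
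The equality holds because $h^\varphi$ can be chosen separately for each $\varphi$, and $\tilde a$ is independent of $\varphi$.

Next, split $f(y)-f(\tilde y)$ into its heavy and light parts. By Lemma 1, the heavy part has $\nu$-norm at most $16R\Delta$. The light part has $\nu$-norm exactly $\sup_{g\in\mathcal U}(\langle g,y\rangle-\langle g,\tilde y\rangle)$. Lemma 4(a) therefore gives
$$\mathbb E\|f(y)-f(\tilde y)\|_\nu\le\sup_{g\in\mathcal U}L_\pi(g)+16R\Delta+24R\sqrt\delta.\tag{9}$$
Substitute (6), (8) and (9) into (7). For every $\pi$ we obtain
$$V_{t+1}(x)-V_{t+1}(\tilde x)\le\max_{g\in\mathcal G_{y_0,z}}L_\pi(g)+271\kappa RB\big(\Delta+\alpha+\Lambda\sqrt\delta\big).$$

*Step 4: choosing the actions.* The function $L_\pi(g)$ is linear in $g$. It is affine in $\pi=(\pi_i)$, because it is a sum over components. Both $g$ and $\pi$ range over compact convex sets. By the minimax theorem,
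$$\begin{aligned}\min_\pi\max_gL_\pi(g)&=\max_g\big(\langle g,y\rangle-\langle g^{\max},\tilde x\rangle\big)\\&\le\max_g\big(\langle g^{\max},x\rangle-\langle g^{\max},\tilde x\rangle\big)\le\|x-\tilde x\|_{\mathcal F_{t+1}}.\end{aligned}$$
Since $271\kappa R\le K$, this proves (5) at $t+1$. □

### 5.3 Error of the Basis

**Theorem 7.** *For every $\varepsilon\in(0,1)$ there is an explicit*
$$d=(2/\varepsilon)^{O(H\log(2\kappa DR))}$$
*with the following property. Every model of Section 3.1 with norm at most $R$ has tables $w_I$ with values in $[0,1]$ such that, at every state $x$,*
$$\mathbb E_{I\sim\mu^d}\,|w_I(x_I)-V^*(x)|\le\varepsilon.$$
*In particular, $\|V_w-V^*\|_\infty\le\varepsilon$.*

*Proof.* Set
$$T=\lceil H\ln(5/\varepsilon)\rceil,\qquad\alpha=\frac{\varepsilon}{5K^T},\qquad\delta=(\alpha/\Lambda)^2,\qquad d=\Big\lceil\frac{36}{\alpha\delta}\Big\rceil.$$
Then $d=(DRK^T/\varepsilon)^{O(1)}$, which has the stated form. For a tuple $I$, define
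$$\mathrm{err}_I(x)=\sup_{h\in\mathcal F_T}\Big|\frac1d\sum_{p=1}^dh_{I_p}(x_{I_p})-\langle h,x\rangle\Big|.$$
By Lemma 4(a) and symmetry, $\mathbb E_I\,\mathrm{err}_I(x)\le3K^T\Lambda/\sqrt d$ for each fixed $x$.

Among the states that agree with $x$ on $I$, let $\hat x$ minimize $\mathrm{err}_I$, breaking ties in a fixed order. This state depends only on $I$ and $x_I$, so we may define $w_I(x_I)=V_T(\hat x)$. The states $x$ and $\hat x$ have the same empirical averages, so
$$\|x-\hat x\|_{\mathcal F_T}\le\mathrm{err}_I(x)+\mathrm{err}_I(\hat x)\le2\,\mathrm{err}_I(x).$$
They can differ on a heavy component only if $I$ misses it, so $\mathbb E_I\Delta(x,\hat x)\le(1-\delta)^d\le1/(\delta d)$. Applying Proposition 6 in both directions,
$$\mathbb E_I|V_T(\hat x)-V_T(x)|\le K^T\Big(\frac{6\Lambda}{\sqrt d}+\frac1{\delta d}+\alpha+\Lambda\sqrt\delta\Big)\le4K^T\alpha=\frac{4\varepsilon}5.$$
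Finally, $\|V_T-V^*\|_\infty\le\gamma^T\le\varepsilon/5$. □

This proof does not give an efficient way to find the tables. The ALP needs only their existence.

### 5.4 Error of the ALP and Its Policy

**Theorem 8.** *Consider a model of Section 3.1 with norm at most $R$ and input length $N$, and let $\varepsilon\in(0,1)$. Take $\beta=\varepsilon/(24H^2)$, and take $d$ from Theorem 7 with accuracy $\beta$. Then:*

(a) *at every state $x$, the optimum of (3) is within $\varepsilon$ of $V^*(x)$;*

(b) *the policy of Section 4.3 has value at least $V^*(x)-\varepsilon$ from every state $x$;*

(c) *the programs (3) and (4) can be built and solved in time $N^{O(\ell)}$, where $\ell=(2H/\varepsilon)^{O(H\log(2\kappa DR))}$.*

*Proof.* Let $w\in\mathcal W$. Point masses belong to $\Theta$, so Lemma 2 gives $Q^{V_w}\le V_w+13\beta$ everywhere. By (B1),
$$V_w\ge V^*-13H\beta\qquad\text{for all }w\in\mathcal W.\tag{10}$$

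Let $w^\circ$ be the tables from Theorem 7. Then $\|V_{w^\circ}-V^*\|_\infty\le\beta$ and $\|\widehat Q_{w^\circ}-Q^*\|_\infty\le2\beta$. So $\widehat Q_{w^\circ}-V_{w^\circ}\le3\beta$ pointwise. This difference has order $q$ and tables in $[-1,8]$. By Lemma 3, its expectation under any $\theta\in\Theta$ is at most $12\beta$. Hence $w^\circ\in\mathcal W$. With (10), this places the optimum of (3) in $[V^*(x)-13H\beta,\ V^*(x)+\beta]$, proving (a).

For (b), consider the point mass at $(x,a^*)$ for an optimal action $a^*$. By (10) and Lemma 2, it shows that the optimum of (4) is at least $V^*(x)-13H\beta-\beta$. Since $w^\circ$ is feasible, an optimal $\theta$ satisfies
$$\mathbb E_\theta\widehat Q_{w^\circ}\ge V^*(x)-13H\beta-\beta.$$
Rounding loses at most $8\beta$ by Lemma 3, even though the algorithm does not know $w^\circ$. Replacing $\widehat Q_{w^\circ}$ by $Q^*$ loses at most $2\beta$. Thus
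$$\mathbb E_{\bar\theta}\,Q^*(x,a)\ge V^*(x)-24H\beta=V^*(x)-\varepsilon/H,\tag{11}$$
and (b) follows from (B2).

For (c), $\ell$ is polynomial in $d,\kappa,R,\ln D$ and $1/\beta$. The programs have $(nD)^{O(\ell)}$ rational coefficients. Each is computable in time $N^{O(\ell)}$, since $\kappa d\le\ell$. Linear programming is solvable in polynomial time. □

### 5.5 Tightness of the Exponent

Feedback can amplify a small difference between states faster than discounting suppresses it. The same competition governs the Hölder exponents in mean-field control [22]. It forces the exponent in Theorem 7, even without actions.

**Theorem 9.** *Let $R\ge8$, $\gamma\ge1/2$ and $\varepsilon\le1/20$. For all sufficiently large $n$, there is a model with $D=2$, $\kappa=1$ and norm at most $R$ with the following property. If a sum of functions of at most $d$ variables each is uniformly within $\varepsilon$ of $V^*$, then*
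$$d\ge\frac{12\varepsilon}R\Big(\frac1{20\varepsilon}\Big)^{(H/2)\ln(R/4)}.$$

*Proof.* Let component $0$ be trivial, let $x_i\in\{-1,1\}$, and write $\bar x=\frac1n\sum_ix_i$. Each component has its own response with logit $R\bar x$. It moves to $x'_i=2\varphi_i-1$ and earns $(1+x_i)/(2n)$. Condition (1) holds with uniform $\rho$.

The next average has mean $G(\bar x)=\tanh(R\bar x/2)$ and variance at most $1/n$. Since $G$ is Lipschitz, $V^*(x)-F(\bar x)\to0$ uniformly as $n\to\infty$, where
$$F(v)=\frac12+\frac{1-\gamma}2\sum_{k\ge0}\gamma^kG^{\circ k}(v).$$
Put $\lambda=R/4$, so that $G(v)\ge\min(\lambda v,1/2)$ for $v\ge0$. Let $t$ be the largest integer with $\gamma^t\ge20\varepsilon$, and put $v_*=\lambda^{-t}/2$. All iterates of $v_*$ are nonnegative, and they are at least $1/2$ from step $t$ on. Hence $F(v_*)-F(0)\ge\gamma^t/4\ge5\varepsilon$.

Suppose that some fixed $d$ suffices for infinitely many $n$. Each approximant is a polynomial of degree at most $d$. Averaging it over permutations of the variables gives a polynomial in $\bar x$ with no larger degree or error. These polynomials are bounded on increasingly fine grids, so a subsequence converges to a polynomial $P$ with $|P-F|\le\varepsilon$ on $[-1,1]$.

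Bernstein's inequality gives $|P'(v)|\le d(1+\varepsilon)/\sqrt{1-v^2}\le2d$ on $[0,1/2]$. Therefore $3\varepsilon\le P(v_*)-P(0)\le d\lambda^{-t}$. Finally, $\ln(1/\gamma)\le2/H$, so $t\ge(H/2)\ln(1/(20\varepsilon))-1$. □

Thus, for fixed $D$ and $\kappa$, with $H\ge4$ and $R\ge8$, the worst-case order is $(1/\varepsilon)^{\Theta(H\log R)}$ as $\varepsilon\to0$.

## 6 Enhancements and Extensions

### 6.1 Neural Response Models

Mladenov et al. also ask about responses predicted by ReLU networks. Let the additive functions $f_j$ now be the first-layer pre-activations of a feedforward network with 1-Lipschitz activations. The responses are drawn independently from its logistic outputs. Let $c_{ij}$ be the sum, over all paths from unit $j$ to an output in $\mathit{Par}_i$, of the product of the absolute weights on the path.

**Corollary 10.** *Suppose the first-layer units satisfy (1), and both $|\mathit{Par}_i|$ and $\sum_jc_{ij}$ are at most $\kappa$ for every $i$. Then Theorems 7 and 8 hold, whatever the width and depth of the network.*

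*Proof.* Inequality (2) holds by induction over the layers, with its right side summed over first-layer units. The proofs use the map from $f$ to response probabilities only through (2) and the ability to evaluate it to a given precision in polynomial time. □

### 6.2 Local Interactions and Other Norms

The example given in [21] of a model with many responses is wildfire control, where each cell depends strongly on its neighbors. Such weights violate (1) for any fixed $R$. To include them, we let $P_i$ and $r_i$ also depend on the pairs $y_k$ at the neighbors $k$ of $i$ in a graph on $\{1,\dots,n\}$.

Call a class of graphs of maximum degree $k_0$ *fragmentable* if it has the following property for every $\eta>0$. Given nonnegative edge weights, one can find in polynomial time a partition into blocks of size bounded in terms of $\eta$, which cuts at most an $\eta$ fraction of the weight. Finite-range lattices of fixed dimension are fragmentable, by shifting a grid of boxes as in Baker's method [5]. So are bounded-degree planar graphs: Klein, Plotkin and Rao [17] give such partitions with blocks of weak diameter $O(1/\eta)$, and hence of bounded size.

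We also weaken (1) to a bound on the normalized $p$-norm:
$$\sum_{i=1}^n\rho_i(\bar u_{ji}/\rho_i)^p\le R^p\qquad\text{for every }j.\tag{12}$$
For $p=2$ this is (1). For $p=1$ it is $\sum_i\bar u_{ji}\le R$, which is implied by (12) for any larger $p$.

**Theorem 11.** *Fix $p>1$, a fragmentable class, and $\varepsilon,\gamma,D,\kappa,R$. Consider logistic models with local interactions on a graph in this class and weights satisfying (12). Then $V^*$ is uniformly within $\varepsilon$ of a sum of functions of a bounded number of variables each. At any state, an $\varepsilon$-approximation of $V^*$ can be computed in polynomial time, and the action of an $\varepsilon$-optimal policy can be sampled in expected polynomial time.*

*Proof.* We first bound the influence of each variable. Let
$$\Gamma_{ki}=\mathbf 1[i\in\{0,k\}\text{ or }i\text{ is adjacent to }k]+2\sum_{j\in\mathit{Par}_k}\bar u_{ji}.$$
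The row sums of $\Gamma$ are at most $2+k_0+2\kappa R$. Run two states $x,\tilde x$ for one step with the same action and common uniform variables. The probability that component $k$ has different rewards or successors in the two runs is at most $\sum_i\Gamma_{ki}\mathbf 1[x_i\ne\tilde x_i]$. By induction,
$$|V_t(x)-V_t(\tilde x)|\le\sum_i\lambda_i^{(t)}\mathbf 1[x_i\ne\tilde x_i],$$
where $\lambda^{(0)}=0$ and $\lambda_i^{(t+1)}=\sum_k(\bar r_k+\lambda_k^{(t)})\Gamma_{ki}$.

Put $\varepsilon'=\varepsilon/(3H)$, choose $T$ with $\gamma^T\le\varepsilon'/4$, and let $\lambda=\sum_{t<T}(\bar r+\lambda^{(t)})$. The bound on row sums gives $\|\lambda\|_1\le C$, for a constant $C$ depending only on the fixed parameters.

We now simplify the model in two ways.

1. Give edge $\{i,k\}$ the weight $\lambda_i+\lambda_k$, and partition the graph with parameter $\eta$. In every local table, replace neighbors from other blocks by default values. The affected components have total $\lambda$-weight at most $\eta k_0C$.
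2. Delete each table $u_{ji}$ with $\bar u_{ji}>L\rho_i$, for a constant $L\ge1$. By (12), this changes each logit by at most $R^pL^{1-p}$.

Couple one step of the two models from the same state and action. Component $k$ has different rewards or successors with probability at most
$$\chi_k=\mathbf 1[k\text{ is affected by the cut}]+\kappa R^pL^{1-p}.$$
So the two backups of the original $V_t$ differ by at most $\sum_k(\bar r_k+\lambda_k^{(t)})\chi_k$. Backups are nonexpansive. Summing over $t<T$, the optimal action-value functions of the two models differ by at most
$$2\gamma^T+C\big(\eta k_0+\kappa R^pL^{1-p}\big).$$
Since $p>1$, suitable constants $\eta$ and $L$ make this at most $\varepsilon'$.

Treat each block as one component, with $\rho$-weight equal to the sum over its members. The simplified model then has the form of Section 3.1, with bounded $D$ and $\kappa$ and norm at most $L$. Apply Theorems 7 and 8 to it with accuracy $\varepsilon'$. The basis and value errors in the original model are at most $2\varepsilon'$. By (11), the selected action satisfies $\mathbb E\,Q^*(x,a)\ge V^*(x)-3\varepsilon'$ in the original model, and (B2) completes the proof. □

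This covers wildfire-type models with a separately priced action at each cell, including models with additional long-range logistic responses. It does not cover hard budgets that couple the actions.

### 6.3 The Case $p=1$

The range of $p$ in Theorem 11 is the best possible unless P = NP.

**Proposition 12.** *There is a constant $\varepsilon>0$ such that, for every $\gamma$, approximating $V^*$ within $\varepsilon$ is NP-hard for models satisfying (12) with $p=1$ and $R=2$. This holds with $D=2$, $\kappa=3$ and no local interactions.*

*Proof.* Take a cubic graph on $n$ vertices. Each vertex is a component with a single state and an action $a_i\in\{0,1\}$. For each neighbor $k$, it reads a response $\varphi_{ik}$ with logit $1+a_i-a_k$, and it earns $\frac1{3n}\sum_k(1-\varphi_{ik})$.

Cutting an edge increases the expected reward by $(2\sigma(1)-\sigma(0)-\sigma(2))/(3n)>0$. So $V^*=c_1+c_2\,\mathrm{MaxCut}/n$ for absolute constants with $c_2>0$. Maximum cut on cubic graphs is APX-hard [2], and its optimum is at least $3n/4$. □

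## 7 Concluding Remarks

For logistic MDPs with bounded components and norm-bounded responses, low-order basis functions provably suffice, at an order independent of the size of the model. At fixed discount and accuracy, the constraints compile into an LP of polynomial size that yields a near-optimal policy. This holds for any number of responses and for exponentially many actions.

Several questions remain. Our bounds depend on the domain size through $D^{O(T)}$, and a dependence on $\log D$ instead would better suit features with very large domains. Theorem 9 concerns uniform approximation, so a smaller basis may suffice on the states that a good policy visits. It would also be useful to remove the accuracy from the exponent of the input length in Theorem 8, and to allow budgets that couple the actions.
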